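# Deciding Whether One Hierarchical Plan Is Always Faster than Another

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two hierarchical plans are given as trees of sequence and parallel nodes. The durations of their primitive tasks are nonnegative, independent and identically distributed, but the distribution is unknown. We ask whether the first plan is at least as likely as the second to meet every deadline, whatever the distribution. We show that this problem is undecidable, even for trees of height at most 8. The same holds when the plans are compared by expected makespan. In addition, we give two positive results for the same model: (1) two plans have equal makespan distributions for all duration distributions exactly when they are isomorphic after nested nodes of the same type are merged, which can be tested in linear time; (2) the largest amount by which one plan's deadline probability can fall short of the other's is computable to any additive accuracy.

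## 1 Introduction

A hierarchical plan combines primitive tasks by running them in sequence or in parallel. When task times are uncertain, its makespan is a nested expression in sums and maxima of independent random variables. Cohen, Shimony and Weiss [1] showed how to approximate the probability that such a plan meets a deadline, in deterministic polynomial time. They also showed that computing its expected makespan exactly is NP-hard. One of their motivations is choosing among several plans that achieve the same goal.

Their method needs the distributions of the task times, which are often unavailable when the choice is made. Some choices do not depend on them, because one plan may beat another for every distribution and every deadline. A planner could discard the second plan without measuring anything. We ask whether such pairs can be recognized.

We study the simplest version of this question, in which all tasks have the same unknown distribution. The input is then just two tree shapes, with no probabilities, durations or task labels. Our first contribution is that the question is undecidable, both for deadline probabilities and for expected makespans (Theorem 3). It follows that no effective set of plan transformation rules generates exactly the valid comparisons. Our second contribution is that equality is easy: two plans are equally good under all distributions only if they are the same up to associativity and commutativity (Theorem 5). To our knowledge, neither question has been considered before. Section 9 discusses related work.

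The undecidability proof is a reduction from Hilbert's tenth problem. Section 3 obtains integers from deadline probabilities, as winding numbers of a curve traced by three cumulative distribution functions (CDFs). Section 4 simulates the many distributions of that construction by a single one. The result is an undecidable family of linear inequalities among CDFs, and Section 5 derives the claim on expectations from it.

Deadline probabilities need a further step, since parallel composition multiplies CDFs and no plan operation subtracts them. Section 6 makes the linear inequality appear as the first-order effect of a rare delay. It controls the nonlinear terms, for all distributions at once, by auxiliary subplans on which the delay has only a second-order net effect.

## 2 Problem statement

A *task tree* is a finite rooted tree whose leaves are primitive tasks and whose internal nodes are sequence nodes or parallel nodes. A *duration law* $\mu$ is a probability distribution with finite support in $[0,\infty)$. Each leaf receives an independent draw from $\mu$. A sequence node takes the sum of its children, and a parallel node takes their maximum. The value $X_\tau$ at the root of $\tau$ is its makespan, and $F_\tau(T)=P(X_\tau\le T)$. A superscript $\mu$ indicates the law when needed.

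We write $\bullet$ for a leaf, $\sigma+\tau$ for sequential composition, and $\sigma\vee\tau$ for parallel composition. Copies of a tree always have separate, independent leaves. The tree $S_m$ consists of $m$ leaves in sequence, and $M_m$ of $m$ leaves in parallel. We use two facts throughout:

- $F_{\sigma\vee\tau}=F_\sigma F_\tau$.
- A makespan lies between the largest leaf duration and the sum of all leaf durations.

**Definition 1.** Write $\sigma\preceq\tau$ if $F_\sigma(T)\ge F_\tau(T)$ for every duration law and every $T$. Write $\sigma\preceq_E\tau$ if $E[X_\sigma]\le E[X_\tau]$ for every duration law. Given $\sigma$ and $\tau$, the *deadline comparison problem* is to decide whether $\sigma\preceq\tau$, and the *expectation comparison problem* is to decide whether $\sigma\preceq_E\tau$.

Finite support is only a convenience. Given any nonnegative durations, cap them at $m$ and round them down to multiples of $2^{-m}$. As $m$ grows, the makespan increases to its true value, so both $F_\tau(T)$ and $E[X_\tau]$ converge. Allowing arbitrary laws on $[0,\infty)$ therefore gives the same two relations.

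**Example 1.** We have $\bullet+M_2\preceq S_2\vee S_2$, because
$$E\big[F_\bullet(T-X_\bullet)^2\big]\ \ge\ \big(E[F_\bullet(T-X_\bullet)]\big)^2 .$$
The trees $S_2$ and $M_3$ are incomparable. If every task takes one time unit, only $M_3$ meets the deadline 1. If durations are uniform on $\{0,2\}$, then $S_2$ meets it with probability $1/4$ and $M_3$ with probability $1/8$.

Our source of hardness is the Davis–Putnam–Robinson–Matiyasevich theorem [2]: the set of integer polynomials that have an integer zero is many-one complete among the recursively enumerable sets. Below, $D$ denotes a polynomial with integer coefficients, and a *zero* of $D$ is an integer zero.

## 3 A sequence of two parallel nodes

In this section only, we allow several distributions. A *system* is a list of $2k$ real random variables $U_1,\dots,U_k,V_1,\dots,V_k$. For a nonzero $\alpha\in\mathbb N^k$, let $U^\alpha$ be the maximum of a collection containing $\alpha_i$ copies of each $U_i$. Define $V^\beta$ likewise. With all copies independent, put
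$$I(\alpha,\beta)=P(U^\alpha+V^\beta\le 1).$$

First let $k=3$. Let $G_j$ be the CDF of $U_j$, and let $G=(G_1,G_2,G_3)$. Let $H_j$ be the CDF of $1-V_j$, with quantile function $Q_j(u)=\inf\{t:H_j(t)\ge u\}$. Let $e_j$ be the $j$th unit vector. The minimum of $b\ge1$ uniform variables has density $b(1-u)^{b-1}$, so
$$I(\alpha,be_j)=\int_0^1 \prod_i G_i(Q_j(u))^{\alpha_i}\; b(1-u)^{b-1}\,du .$$
Hence, for each rational polynomial $f$, the integral $\int_0^1 f(u,G(Q_j(u)))\,du$ is a computable rational affine function of finitely many $I(\alpha,\beta)$.

For a parameter $r\in[0,1]$, define three functions of $z\in[0,1]^3$:
$$x=z_1-z_3,\qquad y=z_2-z_3,\qquad w=x(x-r)\,y(y-r).$$
Define the *area* $a$ and the *defect* $\varepsilon$ of the system by
$$a=\int_0^1\big[x(G(Q_2(u)))-x(G(Q_3(u)))\big]\,du,$$
$$\varepsilon=\sum_{j=1}^3\int_0^1\big[(G_j(Q_j(u))-u)^2+w(G(Q_j(u)))^2\big]\,du .$$
Both are rational polynomials in $r$ and the $I(\alpha,\beta)$. Also $|a|\le2$ and $\varepsilon\ge0$. We now show that a small defect forces the area to be nearly an integer multiple of $r^2$.

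**Lemma 1.** There is an absolute constant $C_0$ such that, for every finitely supported system and every $r\in(0,1]$, some integer $n$ satisfies $|a-nr^2|\le C_0\,\varepsilon^{1/36}$.

*Proof.* All implied constants are absolute. We may assume $\varepsilon\le1$. Put $\delta=(3\varepsilon)^{1/3}$.

The function $g=G_j\circ Q_j$ is nondecreasing, with values in $[0,1]$. Suppose $g(u_0)-u_0=d>0$. Then $g(u)-u\ge u_0+d-u$ on $(u_0,u_0+d)\subseteq(0,1)$, so $\varepsilon\ge d^3/3$. Negative deviations are symmetric. Thus $|g(u)-u|\le\delta$ on $(0,1)$.

If $u<H_j(t)$, then $Q_j(u)\le t$ and $G_j(t)\ge u-\delta$. If $u>H_j(t)$, then $Q_j(u)>t$ and $G_j(t)\le u+\delta$. Hence $|G_j-H_j|\le\delta$.

A jump of $H_j$ makes $g$ constant on an interval as long as the jump, so every jump is at most $2\delta$. Replace the jumps by short linear ramps. This gives a continuous, piecewise linear, nondecreasing function $\gamma_j$, running from 0 to 1, with $|\gamma_j-H_j|\le2\delta$ and $|\gamma_j-G_j|\le3\delta$.

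Let $\gamma=(\gamma_1,\gamma_2,\gamma_3)$, and let $f$ be $x$ or $w^2$. Then $f$ is $O(1)$-Lipschitz, so $f(\gamma)$ has total variation $O(1)$. Integration by parts gives
$$\int f(G)\,dH_j-\int f(\gamma)\,d\gamma_j=\int (f(G)-f(\gamma))\,dH_j-\int (H_j-\gamma_j)\,df(\gamma)=O(\delta).$$
The first integral equals $\int_0^1f(G(Q_j(u)))\,du$.

Parametrize $\gamma$ by $s=\gamma_1+\gamma_2+\gamma_3\in[0,3]$, and evaluate $x,y,w$ along it. Then $(x,y)$ is a closed polygonal curve starting at the origin, and each coordinate has total variation at most 2. We have shown that
$$a=\oint x\,dy+O(\delta),\qquad \int_0^3 w^2\,ds=O(\delta).$$
Since $w$ is $O(1)$-Lipschitz in $s$ and starts at 0, it follows that $\max|w|=O(\delta^{1/3})$. Put $\eta=(\max|w|)^{1/4}=O(\varepsilon^{1/36})$. At each point of the curve, one of $x,\ x-r,\ y,\ y-r$ has absolute value at most $\eta$.

If $r\le4\eta$, the multiple of $r^2$ nearest to $a$ satisfies the claim. Otherwise, let $\chi$ be the continuous function that equals 0 on $[-\eta,\eta]$, equals $r$ on $[r-\eta,r+\eta]$, is linear between these intervals, and has slope 1 elsewhere. It is 2-Lipschitz and moves each point by at most $\eta$. Therefore
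$$\Big|\oint x\,dy-\oint\chi(x)\,d\chi(y)\Big|=\Big|\oint(x-\chi(x))\,dy-\oint(y-\chi(y))\,d\chi(x)\Big|\le6\eta .$$

The closed polygon $(\chi(x),\chi(y))$ lies on the four lines that bound the square $[0,r]^2$. By Green's formula, $\oint\chi(x)\,d\chi(y)$ is the integral of its winding number over the plane. The winding number is a constant integer $n$ inside the square, and it vanishes on the eight unbounded regions cut out by the lines. So this integral is $nr^2$. ∎

Conversely, every integer can occur.

**Lemma 2.** Let $n\in\mathbb Z$ and $r\in(0,1]$ satisfy $2|n|r\le1$. Some system of continuous distributions on $[0,1]$ has $\varepsilon=0$ and $a=nr^2$.

*Proof.* Starting at the origin of $\mathbb R^3$, repeat $|n|$ times the four steps
$$(r,0,0),\quad(0,r,0),\quad(0,r,r),\quad(r,0,r).$$
Then follow the diagonal to $(1,1,1)$. If $n<0$, exchange the first two coordinates. The resulting path $\gamma$ is nondecreasing in each coordinate. Its image $(x,y)$ stays on the boundary of $[0,r]^2$ and winds around it $n$ times.

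Parametrize $\gamma$ by $[0,1]$ and take $G_j=H_j=\gamma_j$. By continuity $G_j(Q_j(u))=u$, and $w$ vanishes on $\gamma$. Hence $\varepsilon=0$ and $a=\oint x\,dy=nr^2$. ∎

**Lemma 3.** From $D$ one can compute $k$ and a rational polynomial $q$ in finitely many $I(\alpha,\beta)$ such that:

- if $D$ has no zero, then $q(I)\ge0$ for every finitely supported system;
- if $D$ has a zero, then $q(I)<0$ for some finitely supported system with values in $[0,1]$.

*Proof.* Let $D$ have $p$ variables and degree at most $d$, where $d\ge1$. Take $k=3p+1$ and $r=I(e_k,e_k)$. Split the other indices into $p$ triples. Let their areas be $\mathbf a=(a_1,\dots,a_p)$, and let $\bar\varepsilon$ be the sum of their defects. The expression
$$g(\mathbf a,r)=\big(r^{2d}D(\mathbf a/r^2)\big)^2-r^{4d}$$
is a polynomial. For $r\in[0,1]$ it is at least $-1$, and for $r=0$ it is nonnegative.

Suppose $D$ has no zero. For $r>0$ we then have $g(r^2\mathbf n,r)\ge0$ for all $\mathbf n\in\mathbb Z^p$. Round each $a_i$ to the nearest multiple of $r^2$. Lemma 1 and a Lipschitz bound for $g$ on $[-3,3]^p\times[0,1]$ give $g\ge-C\bar\varepsilon^{1/36}$, with an integer $C$ computable from $D$. When $g<0$ we have $|g|^{37}\le|g|^{36}\le C^{36}\bar\varepsilon$. So
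$$q=g^{37}+C^{36}\bar\varepsilon$$
is always nonnegative.

Suppose instead that $D(\mathbf n)=0$. Choose a small $r>0$. Realize it by setting $V_k=1$, and letting $U_k$ be 0 with probability $r$ and 1 otherwise. Apply Lemma 2 to each triple. Then $\bar\varepsilon=0$ and $g=-r^{4d}$, so $q<0$. Finally, round all variables down to multiples of $2^{-m}$. Each $I(\alpha,\beta)$ converges to its original value, so $q$ stays negative for large $m$. ∎

## 4 Task trees with identically distributed leaves

We return to a single duration law. A *form* is a nonempty formal sum
$$L(t)=\sum_j c_jF_{A_j}(t),$$
where the $A_j$ are task trees and the $c_j$ are nonzero integers. We do not collect equal terms. Parallel composition multiplies CDFs, so every integer polynomial without constant term in CDFs of trees can be written as a form.

**Definition 2.** A form $L$ and a positive integer $t_0$ *encode* $D$ if the following hold.

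- If $D$ has no zero, then $L(t)\ge0$ for every duration law and every real $t$.
- If $D$ has a zero, then $L^\mu(t_0)<0$ for some duration law $\mu$ whose support lies in $[1,t_0]$ and contains 1. We call such a $\mu$ a *witness*.

A witness will store the $2k$ distributions of a system in disjoint intervals. Each is read out by a subtree conditioned on finishing early. The conditioning has to be expressed by ratios of deadline probabilities, and we must bound the resulting error for laws other than the intended one.

**Lemma 4.** From $D$ one can compute an encoding $(L,t_0)$ in which every $A_j$ is a parallel composition of trees of height at most 5.

*Proof.* Take $k$ and $q$ from Lemma 3. Put $h=6k+1$, $t_0=2h+1$, and
$$B_i=(\bullet\vee S_{3i})+S_{h-3i},\qquad 1\le i\le2k .$$
For $\nu=(\alpha,\beta)\in\mathbb N^{2k}$, where $\alpha$ and $\beta$ may now be zero, let $W(\nu)$ be a sequence node with two children:

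- The left child runs in parallel one copy of $S_h$ and $\alpha_i$ copies of $B_i$, for each $i\le k$.
- The right child runs in parallel one copy of $S_h$ and $\beta_i$ copies of $B_{k+i}$, for each $i\le k$.

This tree has height at most 5. Fix a law and a time $t$, and put
$$J(\nu)=F_{W(\nu)}(t),\qquad \Delta=J(0)\prod_{i=1}^{2k}J(e_i).$$
Assume for now that $\Delta>0$, and define
$$m_i=\frac{J(e_i)}{J(0)},\qquad \tilde I(\nu)=\frac{J(\nu)}{J(0)\prod_i m_i^{\nu_i}} .$$

*Meaning of the ratios.* Let $\omega=(o,o')$ be the makespans of the left and right copies of $S_h$. Let $E_\omega$ denote expectation conditioned on $o+o'\le t$. Restrict the distribution of $X_{B_i}$ to $(-\infty,t-o']$ if $i\le k$, and to $(-\infty,t-o]$ otherwise. Divide the result by $m_i$ to get a measure $\lambda_i^\omega$, and let $\xi_i(\omega)$ be its total mass. Then
$$\tilde I(be_i)=E_\omega[\xi_i^b]\qquad(b\ge0).$$
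For $\alpha,\beta\ne0$, consider the event that the largest left coordinate plus the largest right coordinate is at most $t$. The number $\tilde I(\nu)$ is the $E_\omega$-average of the mass of this event under $\bigotimes_i(\lambda_i^\omega)^{\otimes\nu_i}$.

Let $N$ be a positive even integer with $N\ge\sum_i\nu_i$ for every $\nu$ that occurs in $q$. Put
$$v=\sum_iE_\omega[(\xi_i-1)^N],\qquad\theta=v^{1/N},\qquad\zeta(\omega)=\max_i|\xi_i(\omega)-1| .$$
Then $v$ is an integer linear combination of the $\tilde I(be_i)$, and $E_\omega[\zeta^N]\le\theta^N$.

*The case where $D$ has no zero.* Suppose first that $\theta<1$. Choose $\omega^*$ with $\zeta(\omega^*)\le\theta$, and define the probability measures $\lambda_i^*=\lambda_i^{\omega^*}/\xi_i(\omega^*)$. Restrictions to these half-lines are nested, so in the $\ell_1$ norm
$$\|\lambda_i^\omega-\lambda_i^*\|\le|\xi_i(\omega)-\xi_i(\omega^*)|+|\xi_i(\omega^*)-1|\le\zeta(\omega)+2\theta .$$
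Let $I^*$ belong to the system in which $U_i$ has law $\lambda_i^*$, and $V_i$ has law $\lambda_{k+i}^*$ shifted by $1-t$. Expanding the product measures and applying Minkowski's inequality gives, for each $\nu$ in $q$,
$$|\tilde I(\nu)-I^*(\nu)|\le E_\omega[(1+\zeta+2\theta)^N]-1\le(1+3\theta)^N-1\le4^N\theta .$$
By Lemma 3, $q(I^*)\ge0$. Hence $q(\tilde I)\ge-C_1\theta$ for an integer $C_1$ computable from $q$ and $N$.

Suppose next that $\theta\ge1$. Then $0\le\tilde I(\nu)\le E_\omega[(1+\zeta)^N]\le2^Nv$. Put $d'=\max(1,\deg q)$. After enlarging $C_1$ computably, we have $q(\tilde I)\ge-C_1v^{d'}$.

Since $N+1$ is odd, in both cases the quantity
$$\tilde q=q(\tilde I)^{N+1}+C_1^{N+1}\big(v+v^{d'(N+1)}\big)$$
is nonnegative.

For any $D$, the expression $\tilde q$ is a rational polynomial in the $J(\nu)$ and $1/\Delta$. Multiply it by a positive integer and by a power of $\Delta$, so that it becomes an integer polynomial in the $J(\nu)$ that is divisible by $\Delta$. This is our form $L$. It has the sign of $\tilde q$ when $\Delta>0$, and it vanishes when $\Delta=0$. So $L\ge0$ if $D$ has no zero.

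*The case where $D$ has a zero.* Let $\mu_1,\dots,\mu_{2k}$ be the laws of $U_1,\dots,U_k,V_1,\dots,V_k$ in the system given by Lemma 3. For a large $\Lambda$, let $\mu$ be proportional to
$$\delta_1+\sum_{i=1}^{2k}\Lambda^i\cdot(\mu_i\text{ shifted by }3i),$$
where $\delta_1$ is the unit mass at 1. Its support contains 1 and lies in $\{1\}\cup[3,h]$.

Take $t=t_0$, so that $\Delta>0$. A sum of $h$ durations is either $h$ or at least $h+2$. Thus $o+o'\le t_0$ forces $\omega=(h,h)$. It follows that $\xi_i=1$ and $v=0$, and that $\lambda_i^\omega$ is the law of $X_{B_i}$ conditioned on $X_{B_i}\le h+1$.

This condition says that the $h$ leaves of $S_{3i}$ and $S_{h-3i}$ all take time 1, and that the remaining leaf takes time at most $3i+1$. So the conditional law of $X_{B_i}-h$ is proportional to
$$\Lambda^i\mu_i+(1+\Lambda+\dots+\Lambda^{i-1})\,\delta_0 .$$
It tends to $\mu_i$ in $\ell_1$ as $\Lambda\to\infty$. Hence $\tilde I(\nu)\to I(\nu)$ for each $\nu$ in $q$, and $\tilde q\to q(I)^{N+1}<0$. For large $\Lambda$, the law $\mu$ is a witness. ∎

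**Lemma 5.** In Lemma 4 we may also require that $\sum_jc_j=0$ and that all $A_j$ have the same number $n$ of leaves.

*Proof.* Multiply $L(t)$ by $1-F_{S_{t_0+1}}(t)$. This factor is nonnegative, and it equals 1 for a witness at $t_0$. The coefficients now sum to zero.

Next, add leaves in parallel to each tree until all trees have $n$ leaves. Let $p=F_\bullet(t)$. If $p=0$, the padded form vanishes at $t$. Otherwise, let $\mu'$ be the duration law conditioned on being at most $t$. A tree $A$ with $m$ leaves can meet $t$ only if all its leaves do, so $F_A(t)=p^mF_A^{\mu'}(t)$. The padded form therefore equals $p^n$ times the unpadded form under $\mu'$. This preserves nonnegativity for all laws. For a witness at $t_0$ we have $p=1$, and the value is unchanged. ∎

In the next two sections, $(L,t_0)$ is an encoding of $D$ as in Lemma 5.

## 5 Comparing expected makespans

Expectations are integrals of CDFs over all times, whereas a witness controls $L$ at one time only. We therefore multiply $L$ by a factor that suppresses the other times.

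**Theorem 1.** From $D$ one can compute trees $\sigma,\tau$ of height at most 7 such that $\sigma\preceq_E\tau$ if and only if $D$ has no zero.

*Proof.* Expand
$$L'(t)=L(t)\,F_{S_{t_0}}(t)\,(1-F_\bullet(t))=\sum_jc_j'F_{A_j'}(t).$$
Here $\sum_jc'_j=0$, and each $A'_j$ has height at most 6. Let $\sigma$ run in sequence $c_j'$ copies of each $A_j'$ with $c_j'>0$. Let $\tau$ run in sequence $|c_j'|$ copies of each $A_j'$ with $c_j'<0$. Since $E[X_A]=\int_0^\infty(1-F_A(t))\,dt$, we get
$$E[X_\tau]-E[X_\sigma]=\int_0^\infty L'(t)\,dt .$$
If $D$ has no zero, the integrand is nonnegative for every law.

Otherwise, let $\mu$ be a witness. Choose $\eta>0$ so that all $F^\mu_{A_j}$ are constant on $[t_0,t_0+\eta)$, and use the law $\frac12\mu+\frac12\delta_{t_0+\eta}$. For $t<t_0$, the factor $F_{S_{t_0}}(t)$ vanishes. For $t\ge t_0+\eta$, the factor $1-F_\bullet(t)$ vanishes. In between, both factors are positive and $L(t)=2^{-n}L^\mu(t_0)<0$. So the integral is negative. ∎

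## 6 Comparing deadline probabilities

Parallel composition lets us compare products of CDFs, that is, linear combinations of their logarithms. To simulate a form, we must bound the error of replacing $\ln z$ by $z-1$. The bound must itself be a combination of logarithms of CDFs. Put
$$\ell=t_0+1,\qquad R=\bullet\vee S_\ell,\qquad Y=M_n+S_\ell .$$
We call the leaf of $R$ that is outside $S_\ell$ its *free leaf*.

**Lemma 6.** Fix a law and a deadline $T$ with $F_{S_2}(T)\,F_{S_{2(n+\ell)}}(T)>0$. Then $F_Y(T)>0$. For a tree $A$ with $n$ leaves, put
$$z=\frac{F_{A+R}(T)}{F_Y(T)},\qquad\kappa=\frac{F_{S_2}(T)\,F_{S_{2(n+\ell)}}(T)}{F_Y(T)^2}.$$
Then $0<z\le1$ and
$$0\le z-1-\ln z\le3\ln(1/\kappa).$$

*Proof.* Let $b=F_{S_{n+\ell}}(T)$. Then $0<b\le F_Y(T)$. Given that $S_{n+\ell}$ meets $T$, let $p$ be the probability that its first $n$ leaves take more than $T/2$ in total. Let $p'=P(X_\bullet>T/2)$.

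If $S_{2(n+\ell)}$ meets $T$, then both of its halves do, and at most one half spends more than $T/2$ on its first $n$ leaves. Similarly, $S_2$ fails if both leaves exceed $T/2$. Thus
$$F_{S_{2(n+\ell)}}(T)\le b^2(1-p^2),\qquad F_{S_2}(T)\le1-p'^2. \tag{1}$$
In particular, $p,p'<1$.

We also have
$$b(1-p)(1-p')\le F_{A+R}(T)\le F_Y(T).$$
For the upper bound, the makespan of $A$ is at least its largest leaf, and that of $R$ is at least that of $S_\ell$. For the lower bound, $A+R$ meets $T$ whenever the following all hold: the leaves of $A$ total at most $T/2$; together with $S_\ell$ they total at most $T$; and the free leaf is at most $T/2$.

So $0\le-\ln z\le x_1+x_2+x_3$, where
$$x_1=\ln(F_Y(T)/b),\qquad x_2=-\ln(1-p),\qquad x_3=-\ln(1-p')$$
are nonnegative.

Let $\psi(x)=e^{-x}-1+x$. It is nonnegative, increasing and convex on $[0,\infty)$. The ratio $\psi(x)/x^2=\int_0^1(1-s)e^{-sx}\,ds$ is decreasing, so $\psi(3x)\le9\psi(x)$. Hence
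$$z-1-\ln z=\psi(-\ln z)\le\tfrac13\sum_i\psi(3x_i)\le3\sum_i\psi(x_i).$$
Now $\psi(x_1)\le2x_1$. Since $\ln(1+p)\le p$, we have
$$\psi(x_2)=-p-\ln(1-p)\le-\ln(1-p^2),$$
and likewise for $x_3$. Adding these bounds and using (1) gives
$$\sum_i\psi(x_i)\le\ln\frac{F_Y(T)^2}{b^2(1-p^2)(1-p'^2)}\le\ln(1/\kappa).\qquad∎$$

**Theorem 2.** From $D$ one can compute trees $\sigma,\tau$ of height at most 8 such that $\sigma\preceq\tau$ if and only if $D$ has no zero.

*Proof.* Let $K=3\sum_{c_j>0}c_j$. Both trees have a parallel root.

- The children of $\sigma$ are $c_j$ copies of $A_j+R$ for each $c_j>0$, and $2K$ copies of $Y$.
- The children of $\tau$ are $|c_j|$ copies of $A_j+R$ for each $c_j<0$, and $K$ copies each of $S_2$ and $S_{2(n+\ell)}$.

Whenever $F_\tau(T)>0$, Lemma 6 applies. Let $z_j$ be the value of $z$ for $A_j$. Since $\sum_jc_j=0$,
$$\ln\frac{F_\sigma(T)}{F_\tau(T)}=\sum_jc_j\ln z_j+K\ln(1/\kappa). \tag{2}$$

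Suppose $D$ has no zero. There is nothing to prove when $F_\tau(T)=0$. Otherwise, use $\ln z_j\ge z_j-1-3\ln(1/\kappa)$ for the positive $c_j$, and $\ln z_j\le z_j-1$ for the negative ones. The right side of (2) is then at least
$$\sum_jc_j(z_j-1)=\sum_jc_jz_j=\frac{E[L(T-X_R)]}{F_Y(T)}\ge0 .$$
So $\sigma\preceq\tau$.

Suppose $D$ has a zero, and let $\mu$ be a witness. Put $t_1=2(n+\ell)t_0$ and $T=t_1+t_0$. Use the law $(1-\rho)\mu+\rho\,\delta_{t_1}$ with $0<\rho<1$. Call a leaf *delayed* if it takes time $t_1$. All other leaves take between 1 and $t_0$. Then:

- With no delayed leaf, each of $A_j+R$, $Y$ and $S_{2(n+\ell)}$ finishes by $t_1\le T$.
- In any of these trees, a delayed leaf other than the free leaf makes the makespan at least $t_1+\ell>T$.
- If only the free leaf of $A_j+R$ is delayed, then $X_R=t_1$. The deadline is met exactly when $X_{A_j}\le t_0$.
- The tree $S_2$ misses the deadline exactly when both its leaves are delayed.

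Therefore
$$F_Y(T)=(1-\rho)^{n+\ell},\qquad\kappa=1-\rho^2,\qquad z_j=1-\rho+\rho F^\mu_{A_j}(t_0).$$
The right side of (2) equals $\rho L^\mu(t_0)+O(\rho^2)$ as $\rho\to0$. This is negative for small $\rho$, so $\sigma\not\preceq\tau$. ∎

## 7 Complexity results

**Theorem 3.** The deadline comparison problem and the expectation comparison problem are undecidable. Both are complete for the co-recursively enumerable sets, even for trees of height at most 8.

*Proof.* Hardness follows from Theorems 1 and 2 and from [2].

For membership, fix a support size $m$. Deadline probabilities and expected makespans are semialgebraic functions of $T$, the $m$ durations and their probabilities. The first-order theory of the reals is decidable [3], so one can decide whether a counterexample with at most $m$ support points exists. Trying $m=1,2,\dots$ finds a counterexample whenever there is one. ∎

This has two consequences for each problem. First, no computable function of the trees bounds the support size of a smallest counterexample. Second, no recursively enumerable system of rules proves exactly the valid comparisons. Either would give a decision procedure when combined with the search above.

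An additive tolerance does restore computability, by means of the Trim operator of [1].

**Theorem 4.** Given $\sigma,\tau$ and a rational $\varepsilon\in(0,1)$, one can compute $\sup_{\mu,T}\big(F^\mu_\tau(T)-F^\mu_\sigma(T)\big)$ to within $\varepsilon$.

*Proof.* Let the two trees have $N$ leaves in total, and put $\delta=\varepsilon/(2N)$. By [1, Lemmas 1 and 2], each duration law can be replaced by one with at most $1/\delta+1$ support points whose CDF differs by at most $\delta$ everywhere.

Make this replacement one leaf at a time. Given the other leaves, meeting $T$ is a threshold condition on that leaf. So the difference $F_\tau(T)-F_\sigma(T)$ changes by at most $N\delta=\varepsilon/2$ in total. The supremum over laws of this bounded support size can be computed to within $\varepsilon/2$ by bisection and [3]. ∎

Finally, we consider when $\sigma\preceq\tau$ and $\tau\preceq\sigma$ both hold. The *reduced form* of a tree is obtained by removing nodes that have one child, and merging each internal node into its parent if they have the same type. This does not change the makespan.

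**Theorem 5.** We have $F_\sigma=F_\tau$ for every duration law if and only if the reduced forms of $\sigma$ and $\tau$ are isomorphic as unordered rooted trees with node types. This can be tested in linear time.

*Proof.* The "if" direction is immediate, and isomorphism of such trees can be tested in linear time [4].

Suppose the CDFs always agree. Durations uniform on $\{0,2\}$ with $T=1$ show that the trees have the same number $n$ of leaves. View each tree as a two-terminal series-parallel directed network whose edges are its leaves, numbered $1,\dots,n$. A *path* will mean the edge set of a source-to-sink path. For edge lengths $x$, the makespan $\sigma(x)$ is the length of a longest path. Let $\sigma_\pi$ and $\tau_\pi$ be the networks with edges renumbered by a permutation $\pi$.

Under the law $\sum_{i=1}^np_i\delta_{x_i}$, both CDFs at 1 are homogeneous polynomials of degree $n$ in $p$. They agree on the simplex, so they are equal. Comparing the coefficients of $p_1\cdots p_n$ gives
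$$\sum_\pi\mathbf 1[\sigma_\pi(x)\le1]=\sum_\pi\mathbf 1[\tau_\pi(x)\le1]\qquad\text{for all }x\in(0,\infty)^n. \tag{3}$$

Assign potentials to the vertices of $\sigma$ that increase strictly along edges, from 0 at the source to 1 at the sink. Choose them so that the nonzero potentials are linearly independent over $\mathbb Q$. Let $x_i$ be the potential difference along edge $i$. A set of edges then has total length 1 exactly when it forms a unit flow. Since the network is acyclic, *the subsets of $\{1,\dots,n\}$ of length 1 are exactly the paths of $\sigma$*.

For a network $\nu$ with $\nu(x)\le1$, let $C(\nu)$ be the convex cone generated by the indicator vectors of its paths of length 1, or $\{0\}$ if there are none. Let $C^\circ=\{y:\langle y,c\rangle\le0\text{ for all }c\in C\}$ denote the polar cone. For fixed $y$ and all small $s>0$, we have $\nu(x+sy)\le1$ exactly when $\nu(x)\le1$ and $y\in C(\nu)^\circ$. So (3) yields
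$$\sum_{\sigma_\pi(x)\le1}\mathbf 1_{C(\sigma_\pi)^\circ}=\sum_{\tau_\pi(x)\le1}\mathbf 1_{C(\tau_\pi)^\circ}.$$

A linear identity among indicator functions of closed convex cones remains true when each cone is replaced by its polar [5, Section IV.1]. The same identity therefore holds for the cones $C(\sigma_\pi)$ and $C(\tau_\pi)$ themselves.

The sum of the indicator vectors of all paths of $\sigma$ lies in $C(\sigma)$, and all its coordinates are positive. It must also lie in some $C(\tau_\pi)$ with $\tau_\pi(x)\le1$. So every edge of this $\tau_\pi$ lies on a longest path, of length 1. The length of each edge is then the difference between the longest-path distances from the source to its two ends. Hence all paths of $\tau_\pi$ have length 1, and so they are paths of $\sigma$.

Thus $\tau$ has at most as many paths as $\sigma$. By symmetry the numbers are equal, so $\tau_\pi$ and $\sigma$ have the same paths.

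Join two leaves if they share a path, which happens exactly when their lowest common ancestor is a sequence node. This graph determines the reduced tree [6]. Indeed, the root is parallel exactly when the graph is disconnected. Its children correspond to the components of the graph in that case, and to the components of the complement otherwise. Recursing completes the proof. ∎

## 8 Discussion

The relation $\preceq$ is a partial order on reduced task trees, by Theorem 5, and this order is undecidable, by Theorem 3. We close with remarks on the scope of these results.

**Other formulations.** Rescaling time shows that fixing the deadline at $T=1$ leaves $\preceq$ unchanged. Allowing several task types, each with its own unknown law, gives a more general problem, which is therefore also undecidable. The results also apply to the memory interpretation in [1], which only exchanges the two node types.

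**Shallow plans.** We have not tried to minimize the height 8, and the trees in the reduction are very large. The smallest height at which comparison becomes undecidable is left open.

**Restricted laws.** Our counterexample laws have atoms at very different scales. The proofs say nothing about comparison over a narrower class, such as the log-concave laws. For a fixed bound on the support size, both problems are decidable, as in the proof of Theorem 3.

## 9 Related work

**Evaluating a given plan.** We take the model from Cohen, Shimony and Weiss [1]. Later work gives optimal trimming of a single variable [7], moment-based summaries for such trees [8], and complexity results for networks with i.i.d. edge lengths [9]. In these works the distributions are given or fixed, whereas we quantify over them.

**Distribution-free comparison.** Several transformations are known to change the makespan in a definite direction. The first inequality of Example 1 is the duplication step behind Dodin's bound [10]; see Möhring's survey [11]. Adding precedence constraints is another, whose cost is studied by Salamon and Galpin [12]. For series-parallel orders, Gischer [13] axiomatized that relation by an interchange law. Theorem 3 shows that no effective list of such rules is complete for $\preceq$.

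Reliability theory compares systems with i.i.d. components that are built from minima and maxima [14]. There the CDF of a system is a polynomial in the CDF of one component, so comparison is a decidable question in one real variable. Replacing the minimum by the sum destroys decidability.

**Undecidable inequalities.** Ioannidis and Ramakrishnan [15] reduced Hilbert's tenth problem to inequalities between homomorphism counts, and Seki [16] treated subword counts. Hatami and Norine [17] proved undecidability for linear inequalities between graph densities. Their approach has been extended to weighted graphs [18] and tournaments [19].

Lemma 3 follows the general plan of [17], which is to represent integers by extremal configurations and penalize all others. We use winding numbers in place of extremal graph theory. The density results just cited allow signed coefficients in the input, which a comparison of two plans does not; Section 6 removes them. An analogous gap in database theory separates unions of queries from single queries under bag semantics, where undecidability has recently been announced [20]. Our proof does not use that work.
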